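# Square-Root Regret for LLM Pipelines with Log-Lipschitz Outputs under Adversarial Queries or Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a task is solved by a pipeline of $K$ subtasks, each served by one of $N$ large language models (LLMs), every selection changes the prompts seen downstream. We show that smoothness of the LLMs is enough to learn these selections at a square-root rate, with polynomial dependence on $K$. Assume that each LLM samples its output from a fixed, unknown distribution whose log-probabilities are $L$-Lipschitz in a known $d$-dimensional embedding of the prompt. For any finite class $\Pi$ of routers, our algorithm has expected regret $\tilde O\big(K^3d^6N(4LN)^{d/2}\sqrt{T\log|\Pi|}\big)$ over $T$ tasks against the best router in $\Pi$. This holds when an oblivious adversary picks the queries and the reward functions are fixed. It also holds when the queries are i.i.d. and an oblivious adversary picks new reward functions for every task. Rewards need only be bounded, and $\Pi$ need not contain an optimal router. A lower bound shows that, for fixed $d$ and $N$, the power of $L$ is optimal up to logarithms, and that a factor $N^{\Omega(d)}$ is unavoidable. The algorithm is not computationally efficient.

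**Keywords:** online LLM selection · adversarial bandits · agnostic reinforcement learning

## 1 Introduction

Many LLM systems divide a task among several models. One model might condense a medical report and another read the condensed text to produce a diagnosis. Two summarizers can receive the same score and yet differ greatly in how useful they are to the diagnoser. A selection therefore has to be judged by its effect on the whole pipeline.

Atalar, Zhang and Joe-Wong [1] formulated this as an online learning problem. They sought regret of order $\sqrt T$ and polynomial in $K$, for arbitrary queries, using Lipschitz continuity of the LLMs in place of a model of their outputs. Their algorithm optimizes each subtask's own reward. Its analysis uses a further assumption, introduced in their appendix: the distance between two LLMs' outputs is at most a constant times the gap between their immediate net rewards. This excludes the two summarizers above, and leaves the underlying question open: **Is smoothness of the LLMs enough to learn a coupled pipeline with square-root regret?**

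**Research Challenges.** Each standard approach gives up part of the goal. Importance weighting of entire runs costs a factor $N^{K/2}$ [2, 13]. Discretizing the embedding space gives regret $T^{(d+1)/(d+2)}$ and needs smooth values [21]. When queries or rewards are adversarial, the learner also cannot identify a good router and then commit to it. It must keep evaluating all routers from the runs of those it currently favors.

We answer the question positively when the LLMs sample their outputs with Lipschitz log-probabilities. To evaluate a router, we splice together pieces of earlier runs at nearby prompts. With $s$ runs, nearby prompts are about $s^{-1/d}$ apart, and a single joint introduces a relative error of that size. An alternating sum over $d$ consecutive places for the joint *multiplies* these errors, leaving about $1/s$. The remaining bias has the sign that exponential weights needs.

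The main **contributions** are:

- We construct a **splicing estimator** whose bias is one-sided for every router. Averaged over the routers being played, its bias and variance are $\tilde O(1/s)$ with polynomial dependence on $K$.
- We **prove $\tilde O(K^3\sqrt{T\log|\Pi|})$ regret** for fixed $d,L,N$ under this smoothness assumption. An oblivious adversary may control either the queries or the rewards (Theorem 1).
- We **prove a lower bound** showing that a factor $(LN)^{\Omega(d)}$ is necessary up to logarithms, even for a single repeated query and fixed rewards (Theorem 2).

Sec. 2 reviews related work and Sec. 3 defines the problem. Sec. 4 gives the algorithm, Sec. 5 its guarantees, and Sec. 6 concludes. All proofs are in the Appendix.

## 2 Related Work

**LLM Selection in Pipelines.** Chen et al. [4] and Huang et al. [10] search for a good assignment of models to modules. We follow the online formulation of [1], where each selection may depend on the current prompt. That paper treats outputs as deterministic. We treat them as sampled, so neither model contains the other.

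**Agnostic and Adversarial Reinforcement Learning.** Competing with a general policy class can take exponentially many episodes [11, 15]. Positive results restrict the class [11, 16] or assume low-rank transitions [5], and concern a fixed stochastic environment. The Segment Cover algorithm of Li et al. [16] joins segments of different episodes at frequently visited states. In our setting no prompt need ever recur. For adversarial rewards with bandit feedback, $\sqrt T$ regret is known in tabular [12] and linear [17] MDPs. We know of no earlier $\sqrt T$ bound, polynomial in the horizon, for either of our adversarial settings under smoothness of the transitions alone.

**Splicing and Debiasing.** Our estimator builds on several existing ideas. Fonteneau et al. [6] join transitions at nearest neighbors, with a first-order bias. Our bias calculation is a form of Nummelin's splitting [18], and our alternating sum resembles the transfer tensors of Cerrillo and Cao [3]. Higher-order debiasing by U-statistics is developed in [19]. It is applied to policy evaluation in [20], which requires an estimate of a bounded conditional density ratio. Deliberate underestimation of losses comes from implicit exploration [14] and upper occupancy bounds [12]. Coupling slowly changing exponential weights appears in [7].

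## 3 Problem Formulation

**Bandit Formulation.** There are $T\ge2$ rounds, $K$ subtasks and $N\ge 2$ LLMs per subtask. Write $[N]=\{1,\dots,N\}$. Prompts are texts, so they lie in countable sets. A round begins with a query $x_1$. At subtask $i$ the learner sees the prompt $x_i$ and selects an LLM $a_i\in[N]$. Put $z_i=(x_i,a_i)$ and $z_{k:j}=(z_k,\dots,z_j)$. Superscripts indicate rounds.

Given $z_i$, and independently of the past, the LLM produces a reward $r_i\in[0,1]$ and an output $x_{i+1}\sim P_i(\cdot\mid z_i)$. Both are observed, and they may be correlated. The kernels $P_i$ are unknown and do not change between rounds. The reward can be any bounded, rescaled combination of accuracy and token cost. Scoring only the final answer is a special case.

**Smoothness.** The learner knows an embedding $\psi$ of texts into $[0,1]^d$ and an integer $L\ge1$.

**Assumption 1 (Log-Lipschitz outputs).** For all $i<K$, LLMs $a$, prompts $x,x'$ and outputs $x^+$,
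$$P_i(x^+\mid x,a)\le e^{L\|\psi(x)-\psi(x')\|_\infty}\,P_i(x^+\mid x',a).$$

For example, let $o_i(\cdot,a)$ be an $L_o$-Lipschitz map on embeddings, as in [1] but for the maximum norm. Suppose the LLM samples $x^+$ with probability proportional to $\nu(x^+)\exp(-\|\psi(x^+)-o_i(\psi(x),a)\|_\infty/\tau)$, for some base distribution $\nu$ and temperature $\tau$. Then Assumption 1 holds with $L=\lceil 2L_o/\tau\rceil$.

Some randomness is necessary for our theorem. Already for $d=1$, the deterministic contractions $x\mapsto(x+a-1)/N$ with an arbitrary final reward encode an $N^K$-armed bandit.

**Queries and Rewards.** We consider two settings.

- **(A) Adversarial queries.** The queries form an arbitrary sequence fixed in advance. The mean reward at each $z_i$ is the same in every round.
- **(B) Adversarial rewards.** The queries are i.i.d. The reward distributions follow an arbitrary sequence fixed in advance.

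**Problem Objective.** A *router* $\pi=(\pi_1,\dots,\pi_K)$ selects $a_i=\pi_i(x_i)$. We write $\pi\sim z_{k:j}$ if $\pi_i(x_i)=a_i$ for $k\le i\le j$. Let $V_t^\pi(x)$ be the expected total reward of $\pi$ on query $x$ in round $t$. For a given finite class $\Pi$ with $|\Pi|\ge2$, the **regret** is
$$R_T=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T V_t^\pi(x_1^t)-\mathbb E\sum_{t=1}^T\sum_{i=1}^K r_i^t .$$

For instance, $\Pi$ may consist of the routers that pick the highest-scoring LLM using one neural network per (subtask, LLM) pair. If the weights occupy $b$ bits in total, then $\log|\Pi|\le b$. In setting (A), if $\Pi$ contains an optimal policy, the benchmark is the analogue for random outputs of the dynamic pipeline oracle of [1].

## 4 Spliced Bandits Algorithm

Spliced Bandits runs exponential weights over $\Pi$ in blocks of $B$ rounds. Its parameters are
$$R=\lceil\log_2T\rceil+1,\qquad m=(16Kd^3R)^2,\qquad W=K^4d^{10}R^3N^2(4LN)^d,$$
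$$B=\Big\lceil\sqrt{WT/(d^2\log|\Pi|)}\Big\rceil,\qquad \eta=\frac1{64d^2B}.$$

**Algorithm 1: Spliced Bandits**

1. Let $q$ be uniform on $\Pi$.
2. For each block, set $\hat Z_0=0$. For $s=0,\dots,B-1$, stopping after $T$ rounds in total:
   1. Let $q_s(\pi)\propto q(\pi)e^{-\eta\hat Z_s(\pi)}$.
   2. Draw a *tag*: $\star$ with probability $1/4$, $0$ with probability $1/4$, and each $k\in[K]$ with probability $1/(2K)$.
   3. Draw a router from $4q_s-3q$ if the tag is $\star$, and from $q$ otherwise. Run it on the next query.
   4. Compute $\hat Z_{s+1}$ by (3) from the rounds of this block so far.
3. At the end of the block, replace $q$ by $q_B\propto qe^{-\eta\hat Z_B}$.

We now define $\hat Z_s$. Number the rounds of the block $t=1,\dots,s$, and let $\pi^t$ be the router used in round $t$. Fix a subtask $H\in[K]$, whose observed losses are $Y^t=1-r_H^t$. A *path* is a sequence $\omega=z_{1:H}$.

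**Cells.** For each level $v=0,\dots,R-1$, divide $[0,1]^d$ into cubes of side $2^{-v}/L$. Two pairs $(x,a)$ and $(x',a')$ share a *level-$v$ cell* if $a=a'$ and their embeddings lie in the same cube. There are at most $M2^{vd}$ such cells, where $M=NL^d$. For $z,z'$ in one level-$v$ cell,
$$P_k(\cdot\mid z')\le \exp(2^{-v})\,P_k(\cdot\mid z).\tag{1}$$

**Donors.** For $1\le k<j\le\min(k+d,H)$, define
$$D_{k,j,v}(\omega)=\{t\le s:\ t\text{ has tag }k,\ z_k^t\text{ shares a level-}v\text{ cell with }z_k,\ \pi^t\sim z_{k+1:j}\}.$$
The last condition asks what $\pi^t$ *would* select on the prompts of $\omega$. Take the largest $v$ with $|D_{k,j,v}(\omega)|\ge m$ and put
$$w_{k,j}(t;\omega)=\exp(-2^{-v})\,\frac{\mathbf 1[t\in D_{k,j,v}(\omega)]}{|D_{k,j,v}(\omega)|}.$$
If no level qualifies, the weights are zero. For $k=0$ and $1\le j\le\min(d,H)$, let $q(z_{1:j})$ be the $q$-mass of the routers with $\pi\sim z_{1:j}$, and put
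$$w_{0,j}(t;\omega)=\frac{\mathbf 1[t\text{ has tag }0,\ \pi^t\sim z_{1:j}]}{m+s\,q(z_{1:j})/2}.$$
For $k<u\le j$, let
$$X_{k,u,j}(t;\omega)=w_{k,j}(t;\omega)\,\mathbf 1[z^t_{k+1:u}=z_{k+1:u}],$$
multiplied by $Y^t$ when $u=H$.

**Splicing.** A *pattern* divides the integer interval $(0,H]$ into consecutive *windows* of length at most $d$, and divides each window into consecutive *segments*. Its sign is $(-1)^{\#\text{segments}-\#\text{windows}}$. Define
$$\hat J_H(\pi)=\sum_{\omega:\ \pi\sim\omega}\ \sum_{\text{patterns}}\text{sign}\prod_{\text{segments }(k,u]}\ \sum_{t\le s}X_{k,u,j}(t;\omega),\tag{2}$$
where $j$ is the right end of the window containing the segment. The sum is finite, since only concatenations of observed segments contribute. Let $\tilde J_H$ be $\hat J_H$ clipped to $[-4d^2,4d^2]$, and set
$$\hat Z_s(\pi)=\frac{2s}{K}\sum_{H=1}^K\tilde J_H(\pi).\tag{3}$$

**Differences from Existing Bandit Algorithms.** Since $|\eta\hat Z_s|\le1/8$, we have $q_s\ge e^{-1/4}q\ge\frac34q$. So $4q_s-3q$ is a distribution, and each round's router has conditional law $q_s$. The learner thus adapts in every round. Yet the estimator uses only rounds not tagged $\star$, whose routers are independent draws from the fixed distribution $q$. Every round is served by a member of $\Pi$, and there is no forced exploration.

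## 5 Theoretical Results

We bound the bias of the estimator (Lemma 1) and its fluctuations (Lemma 2) in terms of donor counts. We then show that the routers being played have enough donors on average (Lemma 3), and combine these facts (Lemma 4) to obtain Theorem 1. Below, $C$ denotes absolute constants.

Fix a block and condition on the history before it. Fix $s\ge1$ and $H$. In Lemmas 1–3 we also condition on the $s$ queries. We use the following notation.

- A round is *free* if its tag is $0$ or $\star$. The $\sigma$-field $\mathcal G$ records which rounds are free. For every other round $t$, it records the tag $k$, the router $\pi^t$ and the prefix $z^t_{1:k}$.
- $y_t(z)$ is the mean of $Y^t$ given $z_H^t=z$.
- $\langle f\rangle_\pi=\frac1s\sum_{t\le s}\mathbb E^\pi[f(\omega)\mid x_1=x_1^t]$ is an average over fresh runs of $\pi$. We define $\langle f\rangle^0_\pi$ by restricting the sum to free rounds, keeping the factor $1/s$.
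- For $k\ge1$, $n_{k,v}(\omega)=|D_{k,\min(k+d,H),v}(\omega)|$, and $\mu^\pi_{k,v}(\omega)$ is the $\langle\cdot\rangle_\pi$-probability of the level-$v$ cell of $z_k$.
- For $k=0$ and every $v$, $n_{0,v}(\omega)=s\,q(z_{1:\min(d,H)})/2$ and $\mu^\pi_{0,v}=1$.

Sums over $k,v$ run over $0\le k<H$ and $0\le v<R$.

**Lemma 1 (One-Sided Bias).** *Suppose $y_t=y$ for all $t$. For every router $\pi$, the quantity $\beta(\pi)=\langle y\rangle^0_\pi-\mathbb E[\hat J_H(\pi)\mid\mathcal G]$ lies in $[0,1]$, and*
$$\beta(\pi)\le\frac{2K}T+4^dm\sum_{k,v}2^{-vd}\Big\langle\frac1{1+n_{k,v}}\Big\rangle_\pi .$$

**Lemma 2 (Fluctuations).** *For every router $\pi$, even if $y_t$ varies with $t$,*
$$\operatorname{Var}(\hat J_H(\pi)\mid\mathcal G)\le Cd^{10}R^2\sum_{k,v}\Big\langle\frac{\mu^\pi_{k,v}}{1+n_{k,v}}\Big\rangle_\pi,\qquad \mathbb E[\hat J_H(\pi)^{2R}\mid\mathcal G]\le(2d^2)^{2R}.$$

**Lemma 3 (Average Donor Counts).** *For all $k$ and $v$,*
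$$\sum_\pi q(\pi)\,\mathbb E\Big\langle\frac1{1+n_{k,v}}\Big\rangle_\pi\le\frac{CKN^dM2^{vd}}s,\qquad \sum_\pi q(\pi)\,\mathbb E\Big\langle\frac{\mu^\pi_{k,v}}{1+n_{k,v}}\Big\rangle_\pi\le\frac{CKN^{d+1}M}s .$$

The factor $2^{vd}$ in Lemma 3 is the curse of dimensionality. The factor $2^{-vd}$ in Lemma 1, which comes from windows of length $d$, cancels it.

Define $\ell_t(\pi)=1-\mathbb E\,V_t^\pi(x_1^t)/K$ and $Z_s=\sum_{t\le s}\ell_t$. These are deterministic in both settings. Let $\Delta_s=\hat Z_s-Z_s$.

**Lemma 4 (Cumulative Loss Estimates).** *In settings (A) and (B), $\mathbb E\Delta_s(\pi)\le2d^2/T$ for every $\pi$, and*
$$\sum_\pi q(\pi)\,|\mathbb E\Delta_s(\pi)|\le CW,\qquad\sum_\pi q(\pi)\,\mathbb E\Delta_s(\pi)^2\le CWs .$$

**Theorem 1 (Square-Root Regret).** *Under Assumption 1, in either setting (A) or (B), and for every finite class $\Pi$, Spliced Bandits satisfies*
$$R_T\le C\,K^3d^6N\,(4LN)^{d/2}\,(\log T)^{3/2}\sqrt{T\log|\Pi|}.$$

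The dimension does not enter the exponent of $T$ or of $K$. It must enter the exponents of $L$ and $N$.

**Theorem 2 (Lower Bound).** *Let $k\ge0$ and $h$ be integers with $h=1$ or $1<h<d/4$, and let $K\ge k+h$. If $k\ge1$, suppose $L\ge N^{k/d}\log(8kN^k)$. Put $A=N^{k+h}$. There is a constant $c_d$, depending only on $d$, such that the following holds for $T\ge A^{c_d}$. For every learner, some pipeline satisfying Assumption 1, with one repeated query and fixed reward functions, forces*
$$R_T\ge\sqrt{AT}/50$$
*against a class of $A$ fixed assignments of LLMs to subtasks.*

For fixed $d$ and $N$, taking $k$ as large as allowed gives $\tilde\Omega(L^{d/2}\sqrt T)$ with $K=O(\log L)$. This matches Theorem 1 up to logarithms. Taking $k=0$ gives $\Omega(N^{d/8-1/2}\sqrt T)$ even for $L=1$.

## 6 Conclusion

When LLM outputs are log-Lipschitz in an embedding, a coupled pipeline can be learned with square-root regret, polynomial in its length, against any finite class of routers. This needs no model of the rewards and no relation between a subtask's score and its downstream usefulness. It remains true when an oblivious adversary controls the queries or the rewards.

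The guarantee is useful only when the dimension is small, and Theorem 2 shows that exponential dependence on it is inherent. Three questions remain open: the exact exponent of $N$, an adversary that controls queries and rewards together, and an implementation that avoids enumerating $\Pi$.

## 7 Appendix

### 7.1 Proofs

Write $\hat J=\hat J_H(\pi)$. For a path $\omega$, put
$$p_0(\omega)=\tfrac1s\,\#\{\text{free }t\le s:\ x_1^t=x_1\},\qquad p_i(\omega)=P_i(x_{i+1}\mid z_i)\quad(1\le i<H).$$
Then $\langle f\rangle_\pi^0=\sum_{\omega:\pi\sim\omega}f(\omega)\prod_{i=0}^{H-1}p_i(\omega)$, and $\langle f\rangle^0_\pi\le\langle f\rangle_\pi$ for $f\ge0$.

Call the free rounds *group $0$*, and the rounds with tag $k\ge1$ *group $k$*. For $t$ in group $k\ge1$, let $\xi_t$ be its path and rewards after subtask $k$. For a free round, let $\xi_t$ be its router, path and rewards if its tag is $0$, and a blank symbol otherwise. Given $\mathcal G$, the $\xi_t$ are independent. Each $X_{k,u,j}(t;\omega)$ is then a function of $\xi_t$ alone, and it vanishes unless $t$ is in group $k$.

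#### Proof (Lemma 1)

**The mean of a segment.** A donor's router agrees with the entire window, and hence with any initial segment of it. Therefore
$$\sum_t\mathbb E[X_{k,u,j}(t;\omega)\mid\mathcal G]=\phi_{k,j}(\omega)\prod_{i=k}^{u-1}p_i(\omega),\tag{4}$$
multiplied by $y(z_H)$ when $u=H$. Here
$$\phi_{0,j}=\frac{s\,q(z_{1:j})/2}{m+s\,q(z_{1:j})/2},\qquad \phi_{k,j}=\sum_tw_{k,j}(t;\omega)\frac{P_k(x_{k+1}\mid z_k^t)}{P_k(x_{k+1}\mid z_k)}\quad(k\ge1).$$
By (1), paths with some $p_i=0$ almost surely contribute nothing to (2), so we ignore them.

Note that $\phi_{k,j}$ does not depend on $u$. It lies in $[0,1]$. Indeed, if level $v$ is used and $k\geq 1$, then (1) gives $\exp(-2^{1-v})\le\phi_{k,j}\le1$.

**The mean of a window.** Different segments use different groups, so their means multiply. In a window $(k,j]$, each interior index $i$ either continues a segment, contributing $p_i$, or starts a new one, contributing $-\phi_{i,j}p_i$. Summing over the divisions of the window gives
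$$\kappa(j\to k)\prod_{i=k}^{j-1}p_i,\qquad\text{where}\quad\kappa(j\to k)=\phi_{k,j}\prod_{k<i<j}(1-\phi_{i,j}).\tag{5}$$

For fixed $\omega$, consider a walk that starts at $H$ and jumps from $j$ to $k\in[(j-d)_+,j)$ with probability $\kappa(j\to k)$. These probabilities telescope. The walk dies at $j$ with the remaining probability, which is $\prod_{k=(j-d)_+}^{j-1}(1-\phi_{k,j})$.

Let $\rho(\omega)$ be the probability that the walk reaches $0$. By (5), $\mathbb E[\hat J\mid\mathcal G]=\langle y\rho\rangle^0_\pi$. Hence $\beta=\langle y(1-\rho)\rangle_\pi^0\in[0,1]$, and
$$1-\rho\le\sum_{j=1}^H\ \prod_{k=(j-d)_+}^{j-1}(1-\phi_{k,j}).\tag{6}$$

**The probability of dying.** For $j\le d$, the product in (6) is at most $1-\phi_{0,j}\le m/(1+n_{0,0})$. There are at most $d\le4^d$ such terms.

For $j>d$, the AM–GM inequality bounds the product by $\frac1d\sum_{k=j-d}^{j-1}(1-\phi_{k,j})^d$. Shortening a window only adds donors, so $|D_{k,j,v}|\ge n_{k,v}$. There are two cases.

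- If $n_{k,v}\ge m$ for all $v$, the top level is used and $1-\phi_{k,j}\le2/T$.
- Otherwise let $v$ be the first level with $n_{k,v}<m$. Either $v=0$, or a level of at least $v-1$ is used. In both cases $1-\phi_{k,j}\le2^{2-v}$.

Since $\mathbf 1[n_{k,v}<m]\le m/(1+n_{k,v})$, we obtain
$$(1-\phi_{k,j})^d\le\frac2T+4^dm\sum_v\frac{2^{-vd}}{1+n_{k,v}}.$$
Each $k$ occurs for at most $d$ values of $j$. Substituting into (6) and applying $\langle\cdot\rangle_\pi$ proves the lemma. ∎

#### Proof (Lemma 2)

All expectations in this proof are conditional on $\mathcal G$. Since $Y^t\in[0,1]$, the definitions and the calculation of (4) give, for any losses,
$$0\le X_{k,u,j}(t;\omega)\le\frac1{\max(m,n_{k,v}(\omega))},\qquad\sum_t\mathbb EX_{k,u,j}(t;\omega)\le\prod_{i=k}^{u-1}p_i(\omega).\tag{7}$$
Here $v$ is the level used, and we take $v=0$ when $k=0$.

**Decomposition.** Expanding (2) writes $\hat J$ as a sum of monomials, each using at most one round from each group. The sum of their absolute values is bounded, so we may exchange sums and expectations.

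Let $S\subseteq\{0,\dots,H-1\}$, and let $I=(t_k)_{k\in S}$ with $t_k$ in group $k$. Let $G_I$ be the sum of the monomials that use every $t_k$, with all other rounds integrated out. Put $F_I=\prod_{k\in S}(1-\mathbb E_{t_k})G_I$, where $\mathbb E_t$ integrates over $\xi_t$.

The Hoeffding decomposition [8] is $\hat J=\sum_S\sum_IF_I$. The term $S=\emptyset$ is the mean. The $F_I$ are orthogonal, each is centered in every one of its variables, and $\mathbb EF_I^2\le\mathbb EG_I^2$.

Classify the monomials of $G_I$ by their *type* $\tau=(u_k,j_k)_{k\in S}$. This records that $t_k$ supplies the segment $(k,u_k]$ in a window ending at $j_k$. There are at most $d^{2|S|}$ types. With $O=\bigcup_{k\in S}[k,u_k)$, define
$$g_{I,\tau}=\sum_{\omega:\pi\sim\omega}\ \prod_{i\notin O}p_i(\omega)\prod_{k\in S}X_{k,u_k,j_k}(t_k;\omega).$$
We claim that
$$|G_I|\le d^{|S|+2}\sum_\tau g_{I,\tau}.\tag{8}$$

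To see this, fix $\omega$, $\tau$, the windows, and the start of the last segment. Sum over the remaining divisions into segments, as in (5). Each index $i\notin O$ contributes $p_i$ times a number in $[-1,1]$.

Call a window *special* if its right end is $H$ or one of the $j_k$. Every other window contributes exactly the expression (5).

Now sum over the windows from right to left. From a right end that is not special, the weights $\kappa$ sum to at most $1$. There are at most $|S|+1$ special right ends, each with at most $d$ possible left ends. The last segment has at most $d$ possible starts. This proves (8).

**Variance.** Let $S\ne\emptyset$. Split each $g_{I,\tau}$ according to the levels $(v_k)_{k\in S}$ used by $\omega$. This gives at most $(d^2R)^{|S|}$ pieces $g_I$ in total. For one piece, $\sum_I\mathbb Eg_I^2$ is a sum over two paths $\omega,\omega'$ that use these levels, with terms
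$$\prod_{i\notin O}p_i(\omega)p_i(\omega')\ \prod_{k\in S}\ \sum_t\mathbb E\big[X_{k,u_k,j_k}(t;\omega)X_{k,u_k,j_k}(t;\omega')\big].$$
The factor for $k$ vanishes unless the two paths coincide on $(k,u_k]$ and, if $k\ge1$, share their level-$v_k$ cell at $k$. In that case (7) and (1) bound it by
$$\frac{1}{\max(m,n_{k,v_k}(\omega))}\prod_{i=k}^{u_k-1}p_i(\omega')\ \le\ \frac{e}{\max(m,n_{k,v_k}(\omega))}\prod_{i=k}^{u_k-1}p_i(\omega).$$
The path $\omega$ now carries its full weight $\prod_ip_i(\omega)$.

Let $k_1=\min S$, and sum over $\omega'$ from its last coordinate backwards, dropping the cell constraints after $k_1$. Each coordinate after $k_1$ is either determined by $\omega$ or sums to at most $1$, because $\pi$ fixes its LLM. The first $k_1$ coordinates sum to at most $\mu^\pi_{k_1,v_{k_1}}(\omega)$. Thus
$$\sum_I\mathbb Eg_I^2\le2e^{|S|}m^{1-|S|}\,Q_{k_1},\qquad\text{where}\quad Q_k=\sum_v\Big\langle\frac{\mu^\pi_{k,v}}{1+n_{k,v}}\Big\rangle_\pi.$$

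By (8) and Cauchy–Schwarz over the pieces,
$$\sum_I\mathbb EG_I^2\le2d^4(ed^6R^2)^{|S|}m^{1-|S|}Q_{k_1}.$$
Since $ed^6R^2/m\le1/K$, the sets $S$ with minimum $k$ contribute at most $2ed^{10}R^2(1+1/K)^KQ_k$ in total. Summing over $k$ proves the variance bound.

**Higher moments.** Let $S'\subseteq S$. Fix the rounds $(t_k)_{k\in S'}$ and the values of their variables $\xi_{t_k}$. Sum $g_{I,\tau}$ over the other rounds of $I$ and integrate their variables. By (7), the result is at most $m^{-|S'|}$. Indeed, each fixed round contributes at most $1/m$ and determines its segment, and the remaining sum over paths is at most $1$.

Now $|F_I|$ is at most a sum of $2^{|S|}$ partial integrals of $|G_I|$. By (8), the same operation applied to $|F_I|$ therefore gives at most
$$d^2(2d^3)^{|S|}m^{-|S'|}.\tag{9}$$

Expand $(\sum_IF_I)^{2R}$ for a fixed $S$. A product $F_{I_1}\cdots F_{I_{2R}}$ has mean zero unless every round appearing in it appears at least twice. In that case, at least $R|S|$ of the $2R|S|$ appearances repeat an earlier one.

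There are at most $(2R)^{2R|S|}$ ways to specify which appearances coincide. For each of them, take absolute values and apply (9) to $I_{2R},I_{2R-1},\dots,I_1$ in turn. At each step, $S'$ indexes the rounds that also occur in an earlier tuple. This gives
$$\Big\|\sum_IF_I\Big\|_{2R}\le d^2\Big(\frac{4Rd^3}{\sqrt m}\Big)^{|S|}=d^2(4K)^{-|S|}.$$
Summing over all $S$, including the empty set, yields $\|\hat J\|_{2R}\le d^2e^{1/4}\le2d^2$. ∎

#### Proof (Lemma 3)

Let $k\ge1$ and $j=\min(k+d,H)$. Let $\mu^\pi(c)$ be the $\langle\cdot\rangle_\pi$-probability that $z_k$ lies in the level-$v$ cell $c$. For a continuation $\zeta=z_{k+1:j}$, put
$$p(c,\zeta)=\sum_\pi q(\pi)\,\mu^\pi(c)\,\mathbf 1[\pi\sim\zeta].$$

For a fixed path with this cell and continuation, $n_{k,v}$ is a sum of independent Bernoulli variables with total mean $\lambda=s\,p(c,\zeta)/(2K)$. Hence
$$\mathbb E\frac1{1+n_{k,v}}=\int_0^1\mathbb E\,u^{n_{k,v}}\,du\le\int_0^1e^{-\lambda(1-u)}du\le\frac{2K}{s\,p(c,\zeta)}.$$

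Fix a representative $z_c\in c$. Let $P(\zeta\mid z_c)$ be the product of the output probabilities along $\zeta$, starting from $z_c$. By (1), a router drawn from $q$ produces $(c,\zeta)$ with probability at most $e\,p(c,\zeta)P(\zeta\mid z_c)$. Also $\sum_\zeta P(\zeta\mid z_c)=N^{j-k}\le N^d$.

The factors $p(c,\zeta)$ cancel. The first sum in the lemma is thus at most $2eKN^d/s$ times the number of cells, and the second is at most
$$\frac{2eKN^d}{s}\sum_c\max_\pi\mu^\pi(c).$$

For $k\ge2$, every router produces the prompt $x_k=x$ with probability at most $e\sum_{c'}P_{k-1}(x\mid z_{c'})$, where $c'$ ranges over the level-$0$ cells at subtask $k-1$. Summing over $x$ and $a_k$ gives $\sum_c\max_\pi\mu^\pi(c)\le eNM$. For $k=1$, the law of the prompt does not depend on $\pi$, and this sum is at most $N$.

For $k=0$, put $j=\min(d,H)$. The same cancellation gives $\sum_\pi q(\pi)\langle1/q(z_{1:j})\rangle_\pi\le N^d$. So both sums are at most $2N^d/s$. ∎

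#### Proof (Lemma 4)

Let $Z^H(\pi)$ be the expected loss of $\pi$ at subtask $H$, summed over the $s$ rounds. Then $Z_s=\frac1K\sum_HZ^H$. We first show that the unclipped error $\Gamma=2s\hat J-Z^H$ satisfies
$$\mathbb E\Gamma(\pi)\le0\ \text{ for all }\pi,\qquad\sum_\pi q(\pi)|\mathbb E\Gamma(\pi)|\le CW,\qquad\sum_\pi q(\pi)\mathbb E\Gamma(\pi)^2\le CWs.\tag{10}$$

**Setting (A).** We have
$$\Gamma=\big(2s\langle y\rangle^0_\pi-Z^H\big)-2s\beta+2s\big(\hat J-\mathbb E[\hat J\mid\mathcal G]\big).$$
Each round is free independently with probability $1/2$. So the first term has mean zero and variance at most $s$, and $\mathbb E\Gamma=-2s\,\mathbb E\beta\le0$.

By Lemmas 1–3 and $s\le T$, the $q$-averages of $\mathbb E\beta$ and of $\mathbb E\operatorname{Var}(\hat J\mid\mathcal G)$ are at most $CW/s$. Since $\beta^2\le\beta$, (10) follows.

**Setting (B).** Let the *record* of a round be its tag, router and path $z_{1:H}$, or a blank symbol if its tag is $\star$. The records are i.i.d. Each monomial in (2) contains exactly one loss, so
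$$\hat J=\sum_tA_tY^t.$$
The coefficients $A_t$ depend only on the records and vanish for rounds tagged $\star$. Permuting the records permutes the coefficients in the same way.

Put $\bar y=\frac1s\sum_ty_t$ and $\bar J=\sum_tA_t\,\bar y(z_H^t)$. Then
$$\Gamma=2s(\hat J-\bar J)+\big(2s\bar J-s\langle\bar y\rangle_\pi\big)+\big(s\langle\bar y\rangle_\pi-Z^H\big).$$
Given the queries, $\bar J$ is the estimator for an instance of setting (A) with loss $\bar y$. So the middle term satisfies (10). The last term is a centered sum of $s$ i.i.d. variables in $[0,1]$, and has variance at most $s$. It remains to treat the first term.

Given the records, the losses of the rounds not tagged $\star$ are independent with means $y_t(z_H^t)$. Their noise is centered and contributes variance at most $\sum_tA_t^2$.

By exchangeability, $\sum_tA_ty_t(z^t_H)-\bar J$ has the same law as $\sum_tA_ty_{\varsigma(t)}(z_H^t)-\bar J$, where $\varsigma$ is an independent uniform permutation. The latter is centered given the records. For any array $c$ and $s\ge2$, Hoeffding's variance formula [9] gives
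$$\operatorname{Var}\sum_tc(t,\varsigma(t))\le\frac1{s-1}\sum_{t,t'}c(t,t')^2 .$$
For $s=1$ the variance is zero. Therefore $\mathbb E(\hat J-\bar J)=0$ and $\mathbb E(\hat J-\bar J)^2\le3\,\mathbb E\sum_tA_t^2$.

To bound the last quantity, replace the losses by independent fair coins. This leaves the $A_t$ unchanged, and the resulting estimator has variance at least $\frac14\mathbb E[\sum_tA_t^2\mid\mathcal G]$ given $\mathcal G$ and the queries. By Lemmas 2 and 3, the $q$-average of $\mathbb E\sum_tA_t^2$ is at most $CW/s$. This proves (10).

**Clipping.** The number $Z^H/(2s)$ lies in the clipping interval, so $|2s\tilde J_H-Z^H|\le|\Gamma|$. By Lemma 2, for every router,
$$\mathbb E|\tilde J_H-\hat J_H|\le\frac{(2d^2)^{2R}}{(4d^2)^{2R-1}}=4d^2\,4^{-R}\le\frac{d^2}{T^2}.$$
Clipping therefore changes the mean of $\Gamma$ by at most $2d^2/T$. Averaging over $H$ proves the lemma. ∎

#### Proof (Theorem 1)

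Write $q\cdot f=\sum_\pi q(\pi)f(\pi)$. Consider one block and condition on the history before it. We take its length to be $B$. A shorter final block is treated identically. Let $q_s^*\propto qe^{-\eta Z_s}$ be the weights computed from the true losses, which are deterministic.

**The learner's loss.** For $\lambda\in[0,1]$, let $q^\lambda\propto qe^{-\eta(Z_s+\lambda\Delta_s)}$ and $f(\lambda)=q^\lambda\cdot\ell_{s+1}$. Both $\eta Z_s$ and $\eta\hat Z_s$ lie in $[-1/8,1/8]$, so $q^\lambda\le2q$. Differentiating and using $\ell_{s+1}\in[0,1]$ gives
$$f'(0)=-\eta\operatorname{Cov}_{q_s^*}(\Delta_s,\ell_{s+1}),\qquad|f''(\lambda)|\le\eta^2\operatorname{Var}_{q^\lambda}(\Delta_s)\le2\eta^2\,q\cdot\Delta_s^2.$$

The first derivative is linear in $\Delta_s$ with deterministic coefficients, so $\mathbb Ef'(0)\le2\eta\,q\cdot|\mathbb E\Delta_s|$. Taylor's theorem, Lemma 4 and $\eta B\le1$ now give
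$$\mathbb E[q_s\cdot\ell_{s+1}]\le q_s^*\cdot\ell_{s+1}+C\eta W.\tag{11}$$

**The potential.** Let $\Phi=\log(q\cdot e^{-\eta\hat Z_B})$. Then
$$\Phi=\sum_{s=0}^{B-1}\log\big(q_s^*\cdot e^{-\eta\ell_{s+1}}\big)+\log\big(q_B^*\cdot e^{-\eta\Delta_B}\big).$$
Use $\log u\le u-1$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. Together with $q_B^*\le2q$ and Lemma 4, these give
$$\mathbb E\Phi\le-\eta\sum_{s=0}^{B-1}q_s^*\cdot\ell_{s+1}+\eta^2B+C\eta W.$$
Combining this with (11), the expected normalized loss of the block is at most $-\mathbb E\Phi/\eta+CW$.

**Summing over blocks.** The potentials telescope, so for every $\pi\in\Pi$,
$$\sum_{\text{blocks}}\Phi\ \ge\ -\log|\Pi|-\eta\sum_{\text{blocks}}\hat Z_B(\pi).$$
By the first claim of Lemma 4, the last sum has expectation at most $\sum_{t=1}^T\ell_t(\pi)+2d^2$. Hence
$$\frac{R_T}K\le64d^2B\log|\Pi|+CW\lceil T/B\rceil\le C\Big(d\sqrt{WT\log|\Pi|}+d^2\log|\Pi|+W\Big).$$

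If $W\le T$ and $d^2\log|\Pi|\le T$, the first term dominates up to a constant. Otherwise the trivial bound $R_T\le KT$ is already at most $CKd\sqrt{WT\log|\Pi|}$. Substituting the value of $W$ proves the theorem. ∎

#### Proof (Theorem 2)

We hide an $A$-armed bandit behind random labels that almost never recur, a device also used in [5, 11].

Let $H=k+h$. Subtasks after $H$ have a single prompt, and only subtask $H$ gives a reward. The arms are the strings $\alpha\in[N]^H$, and $\Pi$ consists of the corresponding fixed assignments. Put
$$\gamma=\tfrac18\sqrt{A/T},\qquad\varepsilon=\gamma^{1/h},\qquad\Lambda=\big\lfloor(3A\varepsilon)^{-d}/2\big\rfloor .$$
For $c_d$ large enough, $A\varepsilon\le1/2$ and $\Lambda\ge1$.

Draw $\alpha^*$ uniformly. Let $\theta(\alpha)=1$ if $\alpha=\alpha^*$ and $\theta(\alpha)=-1$ otherwise. Draw independent uniform signs $\sigma_i(u,\alpha)$ for $k+1<i\le H$, $u\in[\Lambda]$ and all $\alpha$. These choices are made once, before the first round.

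**Construction.** For $i\le k+1$, the prompts at subtask $i$ are the strings in $[N]^{i-1}$. At a subtask $i\le k$, the output appends the selected LLM to the prompt with probability $1-1/(8k)$, and is otherwise uniform on $[N]^i$.

For $k+1<i\le H$, a prompt is a pair $(u,b)\in[\Lambda]\times\{\pm1\}$. We call $u$ its *label*. Define
$$f_{k+1}(x,\alpha)=\mathbf 1[x=\alpha_{1:k}],\qquad f_i((u,b),\alpha)=b\,\sigma_i(u,\alpha).$$
From $(x,a)$ at a subtask $i$ with $k<i<H$, the next label $u'$ is uniform. Given $u'$, the next sign has mean
$$\varepsilon\sum_\alpha\mathbf 1[a=\alpha_i]\,f_i(x,\alpha)\,\sigma_{i+1}(u',\alpha).$$
At subtask $H$, draw a sign $b_{H+1}$ by the same formula with $\theta(\alpha)$ in place of $\sigma_{i+1}(u',\alpha)$. The reward is $(1+b_{H+1})/2$.

**Smoothness.** Any $n$ prompts can be embedded on a grid in $[0,1]^d$ at mutual distance at least $n^{-1/d}$. Subtask $1$ has a single prompt, so there is nothing to check there.

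At subtasks $2,\dots,k+1$, prompts are at least $N^{-k/d}$ apart, and output log-probabilities differ by at most $\log(8kN^k)$. At later subtasks, prompts are at least $(2\Lambda)^{-1/d}\ge3A\varepsilon$ apart, and log-probabilities differ by at most $\log\frac{1+A\varepsilon}{1-A\varepsilon}\le3A\varepsilon$. So Assumption 1 holds.

**Isolated rounds.** The labels do not depend on the learner's selections, so we may condition on all of them. Call a round *isolated* if none of its labels occurs at the same subtask in another round. The expected number of rounds that are not isolated is at most
$$\delta=(h-1)T^2/\Lambda.$$
This is zero if $h=1$. Otherwise $\Lambda$ grows as $T^{d/(2h)}$ with $d/(2h)\ge2+1/(2h)$, so $\delta\le10^{-3}$ when $c_d$ is large enough.

The hidden signs $\sigma$ used by an isolated round are independent of the past. Put $f_{H+1}(\cdot,\alpha)=b_{H+1}\theta(\alpha)$. The likelihood of the round's observed signs is the average over $\sigma$ of
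$$2^{-h}\prod_{i=k+1}^H\Big(1+\varepsilon\sum_\alpha\mathbf 1[a_i=\alpha_i]\,f_i(x_i,\alpha)f_{i+1}(x_{i+1},\alpha)\Big).$$

Each hidden sign appears only in two adjacent factors. So a term of the expansion survives averaging only if it takes $1$ from every factor, or the same $\alpha$ from every factor. The likelihood is therefore
$$2^{-h}\big(1+\gamma\,b_{H+1}\theta(\hat\alpha)\big),\qquad\text{where}\quad\hat\alpha=(x_{k+1},a_{k+1},\dots,a_H).$$
Thus the intermediate signs are fair coins, and the reward is Bernoulli with mean $\frac{1-\gamma}2+\gamma\mathbf 1[\hat\alpha=\alpha^*]$. In particular, averaged over $\sigma$, the assignment $\alpha^*$ has value at least $\frac{1-\gamma}2+\frac78\gamma$.

**Regret.** Suppose every round is isolated, and let $T_\alpha$ count the rounds with $\hat\alpha=\alpha$. We follow the standard argument of [2]. Let $\mathbb E_0$ refer to $\theta\equiv-1$, and $\mathbb E_\alpha$ to $\alpha^*=\alpha$. By the chain rule, the relative entropy between these two laws is at most $5\gamma^2\,\mathbb E_0T_\alpha$. Pinsker's and Jensen's inequalities give
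$$\frac1A\sum_\alpha\mathbb E_\alpha T_\alpha\le\frac TA+T\sqrt{\frac{5\gamma^2T}{2A}}\le0.7\,T .$$

Some round fails to be isolated with probability at most $\delta$, and each such round earns at most $1$. The regret, averaged over $\alpha^*$ and $\sigma$, is therefore at least
$$\gamma T\Big(\frac78-0.7-\delta\Big)-\delta\ \ge\ \frac{\sqrt{AT}}{50}.$$
Some choice of $\alpha^*$ and $\sigma$ attains this bound. ∎
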